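# Simulating Instationary Gas Flows Is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study friction-dominated isothermal flows of an ideal gas in passive networks, with all loads prescribed and all data encoded in binary. For piecewise constant loads, we prove that it is PSPACE-hard to approximate the peak pressure within any constant factor. For constant loads at only three nodes, checking pressure bounds up to an exponentially small tolerance is still PSPACE-hard. Both results hold for the partial differential equations on the pipes and for the simpler model with storage at the nodes. In the latter model, the two underlying promise problems are PSPACE-complete.

**Keywords:** gas transport network, instationary gas flow, linepack, simulation, complexity, PSPACE-hardness

## 1. Introduction

Groß, Pfetsch and Skutella [1] set out to explain why instationary gas flows are so much harder than stationary ones. They proved NP-hardness for a model in which a flow is a sequence of stationary flows. As they point out, the stages of that model are uncoupled, and nodes may store or borrow gas freely. Moreover, the difficulty lies in *choosing* the stages. This leaves open the complexity of flows that obey the actual dynamics of a pipeline.

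We address this question for the standard friction-dominated isothermal model [2, 3]. It turns out that the complexity is already present when nothing is left to choose. Our networks have no valves or compressors, they start at rest, and all loads are part of the input. The task is only to predict what happens. With all numbers encoded in binary, we show the following.

* For piecewise constant loads, it is PSPACE-hard to tell whether the pressure stays in $[2,6]$ forever or exceeds an arbitrarily large constant (Theorem 7).
* For constant loads at two sources and one sink, it is PSPACE-hard to check pressure bounds up to an exponentially small tolerance (Theorem 8). The stationary flow for such loads can be computed efficiently to that precision.
* If gas is stored only at nodes, both results persist, and both problems can be solved in polynomial space (Theorem 4).

The hard instances have an exponentially long time horizon and pipe parameters of exponentially different sizes. For nodal storage, large numbers are unavoidable unless P = PSPACE, since Theorem 4 also gives a pseudo-polynomial algorithm.

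Friction-dominated flows are dissipative, satisfy a maximum principle, and preserve order; see [3, 4, 5]. We are not aware of an earlier hardness result for simulating them. The closest work is Kawamura's theorem [6] that a Lipschitz differential equation with a polynomial-time computable right-hand side can have a PSPACE-complete solution. More recent results on PSPACE and dynamical systems include [7, 8]. There the vector field is designed for the computation, whereas here every pipe obeys one fixed physical law.

We take from [6] the idea of evaluating a quantified formula with counters that undo their own increments. Dual-rail logic, successive approximation and parametric amplification are classical ideas from circuit design. Nonlinear resistive networks have also been studied as analog computers; see, e.g., [9]. Our contribution is to realize logic, memory and amplification by pipes alone, with rigorous error bounds.

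Sect. 2 recalls stationary flows and Sect. 3 describes the instationary model. Sect. 4 gives the algorithm, Sect. 5 illustrates the two physical effects that we use, and Sect. 6 proves the hardness results.

## 2. Stationary Gas Flows

Let $(V,A)$ be a connected directed graph, possibly with parallel arcs. Each arc $a$ has a resistance $\beta_a>0$ and a *conductance* $c_a=\beta_a^{-1/2}$. The potential of a node is its squared pressure, $\pi_v=p_v^2$. By Weymouth's equation, the stationary flow on $a=(u,v)$ is
$$q_a=c_af(\pi_u-\pi_v),\qquad f(\sigma):=\operatorname{sgn}(\sigma)\sqrt{|\sigma|}.$$
For loads $b\in\mathbb R^V$ with $\sum_vb_v=0$, the stationary flow solves a convex min-cost flow problem [10, 11]. It can therefore be computed efficiently to any precision; see [1, Sect. 2].

We often use the inequality
$$|f(\sigma)-f(\sigma')|\le\sqrt{2|\sigma-\sigma'|}.\tag{1}$$

## 3. An Instationary Model with Storage

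Identify each arc with $[0,1]$, and give arcs and nodes volumes $\gamma_a,\gamma_v\ge0$. The pressure $p(x,t)$ is continuous across nodes. Together with the flow $q(x,t)$, it satisfies
$$
\begin{aligned}
&6\gamma_a\,\partial_tp+\partial_xq=0,\qquad \partial_x(p^2)=-\beta_a\,q|q| &&\text{on each arc }a,\\
&6\gamma_v\,\dot p_v+\sum_{a\in\delta^+(v)}q_a(0,t)-\sum_{a\in\delta^-(v)}q_a(1,t)=b_v(t)&&\text{at each node }v.
\end{aligned}\tag{2}
$$
The factor 6 only fixes the unit of volume. We consider two cases.

* In the **pipe model**, all $\gamma_a>0$ and all $\gamma_v=0$. This is the friction-dominated model of [2, 3].
* In the **nodal model**, all $\gamma_a=0$ and all $\gamma_v>0$. Then (2) is a system of ordinary differential equations.

An instance consists of the network, a horizon $T$, and a piecewise constant load profile with $\sum_vb_v(t)=0$. The profile is given by an explicit list of switching times and values. All numbers are rational and encoded in binary. At time $0$ the gas is at rest with $p\equiv3$.

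**Remark 1.** In contrast to [1], the amount of gas stored at a point is determined by its pressure, and the loads determine the evolution. Any pair $\beta_a,\gamma_a>0$ corresponds to some length and diameter of the pipe.

It is convenient to use the shifted potential $y=p^2-9$ and the function
$$m(y):=6\bigl(\sqrt{9+y}-3\bigr)=6(p-3).$$
Fix an integer $R\ge7$. We only follow a flow until the first time $t^*\in(0,\infty]$ at which $y$ takes the value $-5$ or $R^2$ somewhere. On $[-5,R^2]$ we have $|m(y)-y|\le y^2/25$. Outside this interval we continue $m$ along its tangents. Then $m'\le2$, and $m'$ is bounded below by a positive constant.

Let $\gamma$ be the measure on the network with density $\gamma_a$ on arc $a$ and mass $\gamma_v$ at node $v$. Let $\mathcal W$ be the space of continuous functions on the network that belong to $W^{1,3/2}$ on each arc. An *instationary gas flow* is a function $y$ with $y(0)=0$ that, on bounded time intervals, is bounded in $\mathcal W$, has $\partial_ty\in L^2(\gamma\otimes dt)$, and satisfies for almost all $t$
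$$\int\partial_tm(y)\,\psi\,d\gamma+\sum_ac_a\int_0^1f(\partial_xy)\,\partial_x\psi\,dx=\sum_vb_v\psi(v)\qquad\text{for all }\psi\in\mathcal W.\tag{3}$$
This is the weak form of (2). In the nodal model $y$ is affine on each arc. In both models $y$ is continuous in space and time. Our results hold for every solution, so uniqueness is not needed.

The next two lemmas are standard (cf. [12, 3]), and we include short proofs. Put
$$\mathcal K(y):=\sum_a\tfrac23c_a\int_0^1|\partial_xy|^{3/2}dx,\qquad D(t):=\int m'(y)(\partial_ty)^2\,d\gamma .$$

**Lemma 2.** *An instationary gas flow exists. If the loads jump by $\Delta b(t_i)$ at the times $t_i$, including $\Delta b(0)=b(0)$, then every such flow satisfies*
$$\mathcal K(y(t))+\int_0^tD=\sum_{t_i\le t}\sum_v\Delta b_v(t_i)\bigl(y_v(t)-y_v(t_i)\bigr).\tag{4}$$

*Proof.* In the nodal model, use Peano's theorem and the chain rule. In the pipe model, consider a time interval on which $b$ is constant. The functional $E(y)=\mathcal K(y)-\sum_vb_vy_v$ is convex and lower semicontinuous on $L^2(\gamma)$, and $\mathcal K\le2E+\text{const}$. Equation (3) says that $\partial_tm(y)\in-\partial E(y)$.

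Each implicit Euler step of length $h$ is a coercive convex minimization problem. Its solution satisfies
$$E(y^{k+1})+\frac1h\int\bigl(m(y^{k+1})-m(y^k)\bigr)(y^{k+1}-y^k)\,d\gamma\le E(y^k).$$
So the interpolants obey the required bounds. As $h\to0$, a subsequence converges uniformly, and its difference quotients converge weakly in $L^2$. The limit is a solution, since $\partial E$ is closed under strong-weak convergence.

For the identity, we use the chain rule [13, Lemme 3.3]: if $\dot y$ and $g\in\partial E(y)$ are square integrable in time, then $\frac d{dt}E(y)=\langle g,\dot y\rangle$. Hence $\frac d{dt}E(y)=-D$ between switching times. Summing gives (4). ∎

**Lemma 3.** *Suppose that $y\le U$ everywhere at time $t_1$. Suppose also that, during $[t_1,t_2]$, we have $y_v\le U$ whenever $b_v>0$. Then $y\le U$ everywhere during $[t_1,t_2]$. The symmetric statement holds for lower bounds and nodes with $b_v<0$.*

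*Proof.* Take $\psi=(y-U)^+$ in (3). The right-hand side is at most $0$, and the second term on the left is at least $0$. So $\int\Psi(y)\,d\gamma$ does not increase, where $\Psi(y)=\int_U^ym'(r)(r-U)^+dr$. It vanishes at time $t_1$. ∎

## 4. Simulation in Polynomial Space

**Theorem 4.** *Consider an instance of the nodal model, bounds $0<p_1<3<p_2$, and an accuracy $\eta>0$. Up to time $T$ or the first exit from $[p_1,p_2]$, the pressures can be computed within $\eta$ in polynomial space and pseudo-polynomial time.*

Here, pseudo-polynomial means polynomial in the input length and in the numbers $T$, $1/\eta$, $p_2$, $|b_v|$, $1/\beta_a$, $\gamma_v$ and $1/\gamma_v$. Call a quantity *moderate* if it is bounded by such a polynomial.

*Proof.* Write the system as $6\gamma_v\dot p_v=b_v+F_v(p)$. Inside $F$, replace each pressure by its projection onto $[p_1,p_2]$. This changes nothing before the first exit.

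The flow on an arc is nondecreasing in the pressure at its tail and nonincreasing in the pressure at its head. Summing arc by arc therefore gives
$$\sum_v\operatorname{sgn}(p_v-\tilde p_v)\bigl(F_v(p)-F_v(\tilde p)\bigr)\le0 .$$
So if $\tilde p$ solves the system up to a residual $r$, then $\frac d{dt}\sum_v6\gamma_v|p_v-\tilde p_v|\le\|r\|_1$.

Let $\tilde p$ be the explicit Euler polygon with steps of length at most $h$. Include the switching times in the grid, and round the slopes to accuracy $\sqrt h$. The function $F$ has a moderate bound and, by (1), a moderate Hölder constant for the exponent $1/2$. Hence $\|r\|_1\le C\sqrt h$ with $C$ moderate. A moderate value of $1/h$ thus gives accuracy $\eta$. Only the current time and state need to be stored, and they have polynomially many bits. ∎

## 5. Examples

The two examples in this section are idealized and only serve as motivation. Their errors are controlled in Sect. 6.

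**Example 5 (logic).** Let a node $v$ without volume be joined by arcs of conductance 1 to two nodes held at $y=1$ and $y=-1$. Join it also to nodes $u_j$ by arcs of small conductance $\eta_j$. Flow conservation gives
$$g(y_v)=\sum_j\eta_jf(y_{u_j}-y_v),\qquad g(y):=f(y-1)+f(y+1).$$
The function $g$ is odd and increasing. On $[-1,1]$ it satisfies $|g(y)|\ge|y|$ and $|g(y)-y|\le|y|^3$. Thus $y_v\approx\sum_j\eta_jf(y_{u_j})$. Since the iterates of $f$ converge to the sign function, chains of such nodes act as threshold gates. Each node, however, shrinks the signal.

**Example 6 (amplification).** Stored gas is linear in $p$, while flows respond to $p^2$. Take an isolated tank at potential $y$, and inject the amount of gas that raises its pressure by 2. Its potential becomes $16+G(y)$, where
$$G(y):=y+4\bigl(\sqrt{9+y}-3\bigr)=y+\tfrac23m(y),\qquad |G(y)-\tfrac53y|\le y^2/37 .\tag{5}$$
Attach a much smaller tank by an arc of conductance $c$, and withdraw gas from it at rate $4c$. It settles at potential $G(y)$. So a small signal is copied with gain $5/3$, and the step can be repeated.

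## 6. Complexity Results

**Theorem 7.** *Fix an integer $R\ge7$. In the pipe model and in the nodal model, it is PSPACE-hard to distinguish the following two cases:*

1. *$2\le p\le6$ holds everywhere and at all times.*
2. *The pressure at some node exceeds $R$ within the horizon, and $p\ge2$ holds everywhere until then.*

*In the nodal model this promise problem is PSPACE-complete.*

In particular, the peak pressure cannot be approximated within any constant factor in polynomial time, unless P = PSPACE.

**Theorem 8.** *Let the loads be constant in time, with two sources and one sink. Let an interval $[\pi_{\min},\pi_{\max}]$ and a tolerance $\alpha>0$ be given in binary. In both models it is PSPACE-hard to distinguish the following two cases:*

1. *$\pi_{\min}+\alpha\le p^2\le\pi_{\max}-\alpha$ holds everywhere and at all times.*
2. *Within the horizon, $p^2$ leaves $[\pi_{\min},\pi_{\max}]$ by at least $\alpha$ somewhere.*

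*In the nodal model this promise problem is PSPACE-complete.*

Membership in PSPACE follows from Theorem 4. For hardness, we reduce from the PSPACE-complete problem [14] of evaluating a quantified Boolean formula
$$\Phi=\mathsf Q_nX_n\cdots\mathsf Q_1X_1\ \varphi(X_1,\dots,X_n).$$
By adding dummy variables, we may assume that $n$ is large and at least the size of $\varphi$.

Constants in $O(\cdot)$ may depend on $R$. We write $O^*(z)$ for a quantity of absolute value at most $2^{O(n)}z$. The network will consist of $S$ circuit units and $K$ amplifier stages. Both numbers are polynomial in $n$, and $S$ does not depend on the following parameters:
$$\theta=2^{-n^3},\quad\delta=2^{-n^4},\quad\varepsilon=2^{-n^5},\quad\lambda=2^{-n^6},$$
$$\alpha=\lambda^{2S},\quad\rho=\alpha^2\lambda^2,\quad\kappa=\rho^{S+8K+2},\quad\nu=\kappa^4 .$$
All of them have polynomial encoding length. **All estimates below refer to times $t<t^*$.**

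### 6.1. Links and tanks

We describe the network by a *scheme*. This is a graph of polynomial size whose edges, called *links*, have rational conductances $c_{uv}$, and whose nodes have capacities $\Gamma_v\ge0$. Nodes with $\Gamma_v>0$ are *tanks*. The scheme is realized as follows.

* In the pipe model, each link is an arc of volume $\nu$. To each tank $v$ we attach a dead-end arc of volume $\Gamma_v$ and conductance $1/\nu$.
* In the nodal model, each link is an arc. A tank $v$ has volume $\Gamma_v$, and every other node has volume $\nu$.

Our loads will satisfy $\sum_i\|\Delta b(t_i)\|_1=O(1)$.

**Lemma 9.** *In both models, every node $v$ of the scheme satisfies, for almost all $t$,*
$$\Gamma_v\dot\mu_v=b_v-\sum_{\text{links }uv}c_{uv}f(y_v-y_u)+e_v,\qquad\text{where}\quad\int_0^{t^*}e_v^2\,dt=O^*(\nu).\tag{6}$$
*For a tank, $\mu_v$ is absolutely continuous and $|\mu_v-m(y_v)|=O(\nu^{2/3})$ at all times. For other nodes, the left-hand side is zero.*

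*Proof.* By (4), both $\mathcal K$ and $\int D$ are $O(1)$.

In the nodal model, take $\mu_v=m(y_v)$. Take $e_v=0$ at tanks and $e_v=-\nu\,\partial_tm(y_v)$ elsewhere. Then $e_v^2\le2\nu D$.

In the pipe model, let $\mu_v$ be the mean of $m(y)$ over the dead-end arc at $v$. The flow into this arc is $\Gamma_v\dot\mu_v$. Since $\mathcal K=O(1)$, Hölder's inequality shows that $y$ varies by $O(\nu^{2/3})$ along the arc.

Along a link $(u,v)$, the flow $q$ varies by at most $\nu\int|\partial_tm(y)|\,dx\le\sqrt{2\nu D}$. Moreover, $y_u-y_v=c_{uv}^{-2}\int q|q|\,dx$, so $c_{uv}f(y_u-y_v)$ lies between the extreme values of $q$. Substituting these values in the node condition of (2) causes an error $e_v$ with $e_v^2=O^*(\nu D)$. ∎

Call a time *good* if (6) holds and $|e_v|\le\kappa$ for all $v$, and *bad* otherwise. By Chebyshev's inequality, the bad times have measure $O^*(\kappa^2)$, and the integral of $|e_v|$ over them is $O^*(\kappa^3)$.

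### 6.2. Nodes with fixed potential

The scheme contains a tank $o$ of capacity 1. It is joined to two nodes $s^+$ and $s^-$ by links of conductance 1. The *main load* injects at rate 1 at $s^+$ and withdraws at rate 1 at $s^-$. All other conductances, capacities and load jumps will sum to $O^*(\rho)$.

**Lemma 10.** *We have $y_o=O^*(\rho)$. As long as the main load is on, $|y_{s^\pm}|\le3.1$ at all times, and $y_{s^\pm}=\pm1+O^*(\rho)$ at good times.*

*Proof.* Taking $\psi=1$ in (3) gives $\int m(y)\,d\gamma=0$. The volume outside the tank $o$ is $O^*(\rho)$, so $y_o=O^*(\rho)$. At good times, (6) gives $f(y_{s^\pm}-y_o)=\pm1+O^*(\rho)$.

Let $d_\pm=|y_{s^\pm}-y_o|$. By (4) and Jensen's inequality,
$$\bigl(\tfrac23d_+^{3/2}-d_+\bigr)+\bigl(\tfrac23d_-^{3/2}-d_-\bigr)\le O^*(\rho).$$
Each bracket is at least $-1/3$, and it exceeds $0.46$ if $d_\pm\ge3$. Hence $d_\pm<3$. ∎

### 6.3. Gates and integrators

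A *circuit* is a sequence of units $1,\dots,S$, each of which is a *gate* or an *integrator*. Unit $i$ has rational weights $w_{ij}$ for $0\le j<i$, not all zero. Unit $0$ stands for the constant 1. Our circuits satisfy $\sum|w_{ij}|=O^*(1)$.

Unit $i$ is represented by two nodes $i^+$ and $i^-$, which will hold opposite values. We put $0^\pm=s^\pm$ and add the following to the scheme.

* For each $w_{ij}\ne0$, there are two *input links* of conductance $\rho^i\lambda^{2i-j}|w_{ij}|$. They join $i^\pm$ to $j^\pm$ if $w_{ij}>0$, and to $j^\mp$ if $w_{ij}<0$.
* If $i$ is a gate, each of $i^\pm$ is also joined to both $s^+$ and $s^-$ by links of conductance $\rho^i$.
* If $i$ is an integrator, each of $i^\pm$ is a tank of capacity $\rho^i$.

Later we attach one more link, of conductance at most $\rho^{S+1}$, to $S^+$.

Let $v$ be a node of unit $i$, and let $u_j$ be the node of unit $j$ at the other end of its input link. The *signal* and the *input* of $v$ are
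$$\sigma_v:=y_v/\lambda^{2i},\qquad I_v:=\sum_j|w_{ij}|\,f(\sigma_{u_j}).$$

**Lemma 11.** *As long as the main load is on and $v$ has no load, the following hold.*

*(a) If $i$ is a gate, then $|\sigma_v-I_v|\le\varepsilon(1+|\sigma_v|)$ at good times.*

*(b) If $i$ is an integrator and $|\sigma_v|\le2^{n^2}$ during $[t_1,t_2]$, then*
$$\Bigl|\sigma_v(t_2)-\sigma_v(t_1)-\int_{[t_1,t_2]\,\cap\,\mathrm{good}}I_v\,dt\Bigr|\le\varepsilon(1+t_2-t_1).$$

*Proof.* Divide (6) by $\rho^i\lambda^{2i}$. By (1), the input links contribute
$$\sum_j|w_{ij}|\,f\bigl(\sigma_{u_j}-\lambda^{2(i-j)}\sigma_v\bigr)=I_v+O^*(\lambda)(1+|\sigma_v|).$$
The links to later parts of the scheme have total conductance $O^*(\rho^{i+1})$. They contribute $O^*(\rho/\alpha)=O^*(\lambda)$. At good times, $e_v$ contributes at most $\lambda$.

(a) By Lemma 10 and (1), the outflow through the two links of conductance $\rho^i$ contributes $g(y_v)/\lambda^{2i}+O^*(\sqrt\rho/\alpha)$, and $\sqrt\rho/\alpha=\lambda$. Hence
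$$g(y_v)/\lambda^{2i}=I_v+O^*(\lambda)(1+|\sigma_v|).$$
The input links have total conductance $O^*(\rho^i\lambda^2)$, and all potentials are $O(1)$. So (6) also gives $g(y_v)=O^*(\lambda^2)$. The properties of $g$ in Example 5 now yield $y_v=O^*(\lambda^2)$ and $g(y_v)=y_v(1+O^*(\lambda^4))$. This proves (a).

(b) At good times, $\dot\mu_v/\lambda^{2i}=I_v+O^*(2^{n^2}\lambda)$. All bad times together change $\mu_v/\lambda^{2i}$ by $O^*(\kappa^2/\rho^{S+1})$, which is at most $\lambda$. Finally,
$$|\mu_v/\lambda^{2i}-\sigma_v|\le\lambda^2\sigma_v^2+O(\nu^{2/3}/\alpha)\le\lambda .$$
Integrating proves (b). ∎

We say that unit $i$ *carries* a number $\xi$ with error $\eta$ if $|\sigma_{i^\pm}\mp\xi|\le\eta$. It carries a *bit* if $\xi=1$ (true) or $\xi=-1$ (false), with error $\delta$. At good times, unit $0$ carries 1 with error $\varepsilon$.

### 6.4. Threshold units

A *threshold unit* is a gate with arbitrary weights, followed by a chain of $n^5$ gates. Each gate in the chain has the single weight 1, on its predecessor. The last gate is the output.

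**Lemma 12.** *At good times, both output signals of a threshold unit have absolute value at most 2. If a node of its first gate has an input $I$ with $|I|\ge\theta/2$, then the corresponding output signal is within $\delta$ of $\operatorname{sgn}I$.*

*Proof.* Every signal has absolute value at most $R^2/\alpha$, and the logarithm of this bound is polynomial in $n$. Consecutive signals $\sigma,\sigma'$ in the chain satisfy $|\sigma'-f(\sigma)|\le\varepsilon(1+|\sigma'|)$. Thus $\ln^+|\sigma'|\le\frac12\ln^+|\sigma|+O(\varepsilon)$, which gives the first claim.

For the second claim, assume $I\ge\theta/2$ by symmetry. By Lemma 11(a), the first signal is at least $\theta/4$. If $\sigma\ge\theta/4$, then $\sigma'=\sqrt\sigma\,(1+O(\varepsilon/\theta))\ge\theta/4$. So
$$|\ln\sigma'|\le\tfrac12|\ln\sigma|+O(\varepsilon/\theta).$$
After $n^5$ steps, $|\ln\sigma|\le2^{-n^5}n^{O(1)}+O(\varepsilon/\theta)\le\delta/2$. ∎

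Negation of a bit corresponds to a negative weight. The conjunction of two bits is the threshold unit with weight 1 on each of them and weight $-1$ on unit $0$. Hence every Boolean circuit of polynomial size can be evaluated, at all good times at which its inputs are bits.

We need one further property. If one argument of a conjunction is the bit false and the other is the output of *any* threshold unit, then the result is the bit false. Indeed, $-2+\sqrt2<-1/2$, so the undetermined argument cannot change the sign.

### 6.5. Reduction from quantified Boolean formulas

Put $M=5^n$ and $T=64M^2$. During $[0,T]$ the main load is on and no unit has a load.

**The clock.** Unit 1 is an integrator with weight 1 on unit $0$. By Lemma 11(b), it carries $t$ with error $O^*(\varepsilon)$ during $[0,T]$. The hypothesis $|\sigma|\le2^{n^2}$ of that lemma persists by continuity. By (1), applying $f$ to the clock signals gives $\pm\sqrt t$ with error at most $\delta$.

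Let $B=n^2$, and let $Q$ be the least power of two with $Q\ge\sqrt T$. Call a good time $t\le T$ *clean* if

* $\sqrt t$ has distance at least $\theta$ from all multiples of $Q2^{-B}$, and
* $t$ has distance more than $Q^22^{-B}$ from all integers.

The times in $[0,T]$ that are not clean have measure $O^*(2^{-B})$.

At clean times, $B$ threshold units carry the bits
$$\xi_l=\operatorname{sgn}\Bigl(\sqrt t-\frac Q2-\sum_{r<l}\xi_rQ2^{-r-1}\Bigr),\qquad l=1,\dots,B.$$
This follows by induction from Lemma 12, since each argument has absolute value at least $\theta$ and is computed with error $O^*(\delta)$.

These bits perform a binary search. The number $Q/2+\sum_l\xi_lQ2^{-l-1}$ is within $Q2^{-B-1}$ of $\sqrt t$, so its square has the same integer part as $t$. At clean times, Boolean circuits can therefore supply any polynomial-time computable predicate of $k=\lfloor t\rfloor$.

We also record a consequence of Lemma 11(b), again using continuity.

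> (∗) Let $u(t)=O^*(1)$. Suppose that the inputs of an integrator are $\pm u(t)+O^*(\delta)$ at clean times, and $O^*(1)$ at all good times in $[0,T]$. Then the integrator carries $\int_0^tu$ with error $O^*(2^{-B})$ throughout $[0,T]$.

**The counters.** The following schedule is a variant of the one in [6, Lemma 4.7]. Put $\varphi_0=\varphi$ and
$$\varphi_j(X_{j+1},\dots,X_n)=\mathsf Q_jX_j\ \varphi_{j-1}(X_j,\dots,X_n),$$
with values in $\{0,1\}$. Then $\varphi_n$ is the truth value of $\Phi$.

Let $d_1,\dots,d_n$ be the last $n$ digits of $k$ in base 5, least significant first. Let $k^*=(M-1)/2$ be the number whose $n$ digits all equal 2. Define $X_j(k)=1$ if $d_j\in\{1,4\}$, and $X_j(k)=0$ otherwise. If $k<k^*$ and $d_1=\dots=d_{j-1}=2$, define
$$\chi_j(k)=\begin{cases}+1&\text{if }d_j\in\{0,1\},\\ 0&\text{if }d_j=2,\\ -1&\text{if }d_j\in\{3,4\}.\end{cases}$$
In all other cases let $\chi_j(k)=0$. Finally, define $h_j$ by $h_j(0)=0$ and
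$$\dot h_j(t)=\chi_j(k)\,\varphi_{j-1}\bigl(X_j(k),\dots,X_n(k)\bigr)\qquad\text{for }k<t<k+1.$$

Consider an aligned block of $5^j$ consecutive steps, during which $X_{j+1},\dots,X_n$ are fixed. Up to time $k^*$, the counter $h_j$ first adds the values of $\varphi_{j-1}$ for $X_j=0$ and $X_j=1$. It then rests during the step with $d_1=\dots=d_j=2$. Afterwards it subtracts the same two values, so it starts the next block at zero. Thus, in every step $k\le k^*$ with $d_1=\dots=d_j=2$,
$$h_j=\varphi_{j-1}(0,X_{j+1},\dots,X_n)+\varphi_{j-1}(1,X_{j+1},\dots,X_n).\tag{7}$$
For $j=n$, this also holds at all times $t\ge k^*$.

We now add units that track these counters. Let $Z_0$ be the bit $\varphi(X_1(k),\dots,X_n(k))$. For $j=1,\dots,n$ in turn, add

* the conjunctions $P_j=[\chi_j(k)=1]\wedge Z_{j-1}$ and $N_j=[\chi_j(k)=-1]\wedge Z_{j-1}$;
* an integrator $H_j$ with weight $\frac12$ on $P_j$ and weight $-\frac12$ on $N_j$;
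* a threshold unit $Z_j$ with weight 1 on $H_j$ and weight $-\vartheta_j$ on unit $0$, where $\vartheta_j=\frac12$ if $\mathsf Q_j=\exists$ and $\vartheta_j=\frac65$ if $\mathsf Q_j=\forall$.

At the end, add the conjunction $Z=[k\ge M]\wedge Z_n$. Each unit reads only earlier units, and their number is polynomial in $n$.

**Lemma 13.** *At every clean time, $Z$ carries a bit. This bit is true if and only if $t\ge M$ and $\Phi$ is true.*

*Proof.* We show by induction on $j$ that $H_j$ carries $h_j$ with error $O^*(2^{-B})$, and that $Z_j$ carries the bit $\varphi_j$ at all clean times for which (7) was asserted. The bit $Z_0$ is correct at every clean time.

Consider a clean time. If $\chi_j(k)\ne0$, then $k<k^*$ and $d_1=\dots=d_{j-1}=2$, so $Z_{j-1}$ is correct by induction. If $\chi_j(k)=0$, then $P_j$ and $N_j$ are false whatever the signals of $Z_{j-1}$ are. In both cases the inputs of $H_j$ are $\pm\dot h_j+O(\delta)$. At the other good times they are $O(1)$ by Lemma 12. So (∗) proves the claim for $H_j$.

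When (7) holds, $f(h_j)\in\{0,1,\sqrt2\}$. This value has distance at least $1/5$ from $\vartheta_j$, and it exceeds $\vartheta_j$ exactly if $\varphi_j=1$. By (1) and Lemma 12, $Z_j$ is correct.

Since $M>k^*$, the statement about $Z$ follows. ∎

### 6.6. Amplifying the answer

For Theorem 7, the last unit $S$ is an integrator with weight $1/(2(T-M))$ on both $Z$ and unit $0$. By (∗) and Lemma 13, the potential of $v_0:=S^+$ at time $T$ is a number $Y_0$ with
$$|Y_0/\alpha-\varphi_n|\le2^{-n}.\tag{8}$$
The network has thus evaluated $\Phi$, but the answer is exponentially small. We enlarge it as in Example 6.

Put $a_k=(5/3)^k\alpha$. Let $K_0$ be the largest $k$ with $a_k\le1$, and let $K=K_0+4R^2$. Add a path of tanks $v_1,\dots,v_K$ starting at $v_0$. The tank $v_k$ has capacity $\Gamma_k=\rho^{S+8k}$, a formula that also holds for $k=0$. The link $v_{k-1}v_k$ has conductance $c_k=\rho^{S+4k-2}$.

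From time $T$ on, we run stages $k=1,\dots,K$ in succession. Stage $k$ has two phases, each of length $\ell_k=\rho^{4k}$.

1. In the first phase, gas is injected at $v_{k-1}$ at rate $12\,\Gamma_{k-1}/\ell_k$.
2. In the second phase, gas is withdrawn at $v_k$ at rate $4c_k$.

The opposite loads are placed at $o$. The main load stays on until the last stage ends, and then all loads are switched off. The horizon of the instance is $T+1$. The size assumptions of Sects. 6.1–6.3 are satisfied.

Let $Y_k$ be the potential of $v_k$ at the end of stage $k$.

**Lemma 14.** *We have $Y_k=G(Y_{k-1})+O(\rho)$. During the first phase of stage $k$, $y_{v_{k-1}}\le16+G(Y_{k-1})+\rho$. During the second phase, $y_{v_k}$ is at least the minimum of $G(Y_{k-1})$ and its value at the start of the phase, minus $O(\rho)$.*

*Proof.* By the Cauchy–Schwarz inequality, the error term in (6) has integral $O^*(\kappa^2)$ over a stage. So it changes each $\mu_{v_j}$ by at most $\rho^2$.

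The links at $v_{k-1}$ have total conductance $O^*(\rho^{S+4k-6})$. During stage $k$ they change $\mu_{v_{k-1}}$ by
$$O^*\bigl(\rho^{S+4k-6}\,\ell_k/\Gamma_{k-1}\bigr)=O^*(\rho^2).$$
The injection raises $\mu_{v_{k-1}}$ by 12, which corresponds to raising the pressure by 2. Write $Y=G(Y_{k-1})$. By Example 6, $y_{v_{k-1}}\le16+Y+\rho$ in the first phase, and $|y_{v_{k-1}}-16-Y|\le\rho$ throughout the second phase.

In the second phase, divide (6) for $v_k$ by $c_k$. Apart from the error term, which we have already bounded, this gives
$$\rho^2\ell_k\,\dot\mu_{v_k}=f(y_{v_{k-1}}-y_{v_k})-4+O(\rho^4).$$
The right-hand side is at most $-\rho$ if $y_{v_k}\ge Y+10\rho$, and at least $\rho$ if $y_{v_k}\le Y-10\rho$.

So outside the band $|y_{v_k}-Y|\le10\rho$, the quantity $\mu_{v_k}$ moves towards the band at speed at least $1/(\rho\ell_k)$. Over the whole phase it would travel a distance $1/\rho$, but $\mu_{v_k}=O(1)$. Hence $y_{v_k}$ reaches the band. While outside the band, it can move away from it by at most $O(\rho^2)$. This gives the remaining claims. ∎

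*Proof of Theorem 7.* Put $u_k=Y_k/a_k$. By Lemma 14 and (5),
$$|u_{k+1}-u_k|\le u_k^2a_k/60+O(\rho/\alpha).\tag{9}$$

If $\Phi$ is false, then $|u_0|\le2^{-n}$ by (8). Since $\sum_{k<K}a_k=O(1)$, induction with (9) gives $|u_k|\le2^{1-n}$. Thus $Y_k=O(2^{-n})$ for all $k\le K$.

If $\Phi$ is true, then (8), (9) and $\sum_{k<K_0}a_k\le3/2$ give $|u_k-1|\le0.1$ for all $k\le K_0$. In particular, $Y_{K_0}\ge0.9\cdot\frac35>\frac12$. For $y\ge\frac12$ we have $G(y)\ge y+0.32$. So each further stage raises $Y_k$ by at least $0.3$.

In both cases $G(Y_k)\ge-1$ for all $k$. Gas is only withdrawn at $s^-$, at $o$, and at the tanks $v_k$ during their second phases. Applying Lemmas 3, 10 and 14 phase by phase gives
$$y\ge-3.1-O(K\rho)>-4\qquad\text{everywhere before time }t^*.$$

Suppose that $\Phi$ is false. Gas is only injected at $s^+$, at $o$, and at the tanks $v_{k-1}$ during first phases. These nodes have potential at most 17 while gas is injected there. By Lemma 3, $y\le17$ everywhere. Hence $t^*=\infty$ by continuity, and $5\le p^2\le26$ at all times. This is case 1.

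Suppose that $\Phi$ is true. If $t^*>T+1$, then all stages are completed and $Y_K\ge\frac12+0.3\cdot4R^2>R^2$, a contradiction. So $t^*\le T+1$, and $y$ reaches $R^2$ at time $t^*$. By Lemma 3, it does so at a node. The pressure there is $\sqrt{R^2+9}>R$. This is case 2.

The instance can be written down in polynomial time, which completes the proof. ∎

### 6.7. Constant loads

*Proof of Theorem 8.* Take $K=0$ and the circuit of Sect. 6.5. This time, the last unit $S$ is an integrator with weight $4M$ on $Z$ and weight $-1$ on the clock.

Attach a new node $z$ to $S^+$ by a link of conductance $c=\rho^{S+1}$. The loads are $b_{s^+}=1$, $b_z=2c$ and $b_{s^-}=-1-2c$ at all times. The horizon is $T$, the tolerance is $\alpha$, and $[\pi_{\min},\pi_{\max}]=[5,13+2\alpha]$. In terms of $y$, this interval is $[-4,4+2\alpha]$.

Suppose that $\Phi$ is true. If $t^*\le T$, we are in case 2. Otherwise, (∗) and Lemma 13 give
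$$\sigma_{S^+}(t)=4M(t-2M)-\tfrac23t^{3/2}+O^*(2^{-B})\ge5\qquad\text{for }3M\le t\le3M+1.$$
At a good time in this interval, (6) at $z$ gives $y_z=y_{S^+}+4+O(\rho)\ge4+3\alpha$. This is again case 2.

Suppose that $\Phi$ is false. We first show that the negative clock signal $\sigma_{1^-}$ stays below $-T+2$ after time $T$. At time $T$ it is at most $-T+1$, and its input is within $\varepsilon$ of $-1$ at all good times. By Lemma 11(b), it cannot cross the interval $[-T+1,-T+2]$ upwards.

Now consider the input of $S^+$.

* At clean times it is at most $-1$, since $Z$ is false.
* At good times after $T$ it is at most $4\sqrt2M-\sqrt{T-2}\le-1$, by Lemma 12.
* At the remaining good times, which have measure $O^*(2^{-B})$, it is $O^*(1)$.

By Lemma 11(b), $\sigma_{S^+}$ cannot cross $[0,1]$ upwards. Hence $y_{S^+}\le\alpha$ at all times before $t^*$.

Parametrize the link from $z$ to $S^+$ by $x\in[0,1]$, and put $W(x)=\alpha+4(1-x)$. Let $\psi=(y-W)^+$ on this link and $\psi=0$ elsewhere. This function is continuous because $y_{S^+}\le\alpha$. Moreover,
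$$c\int_0^1f(\partial_xW)\,\partial_x\psi\,dx=2c\,\psi(z)=b_z\psi(z).$$
Subtracting this identity from (3) and using the monotonicity of $f$ gives $\int\partial_tm(y)\,(y-W)^+d\gamma\le0$ on the link. As in Lemma 3, it follows that $y\le W$ there. In particular, $y_z\le4+\alpha$.

Lemmas 3 and 10 now give $-3.1\le y\le4+\alpha$ everywhere. So $t^*=\infty$, and we are in case 1. ∎

**Remark 15.** Theorem 7 carries over to every control problem for these models in which the loads can be prescribed and the pressure is bounded. It also shows that, unless NP = PSPACE, there are no polynomially checkable certificates for the safety of every safe load profile, even with a constant safety margin. In particular, no polynomial-size mixed-integer linear formulation that is computable in polynomial time can capture safety within such a margin.

Classical flows over time behave differently. Many of their hard problems admit fully polynomial approximation schemes, obtained by condensing the time-expanded network [15]. For gas flows with nodal storage, time expansion still gives a pseudo-polynomial algorithm (Theorem 4). Unless P = PSPACE, however, no condensation to polynomial size can determine the peak pressure even within a constant factor. Our proof uses two nonlinearities for this. The square root in Weymouth's equation restores logical values, and the mismatch between $p$ and $p^2$ amplifies them.

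**Remark 16.** For the pipe model we have proved hardness only, and membership in PSPACE remains open. We do not know whether Theorem 8 holds with a constant tolerance, since our amplifier switches loads at polynomially many nodes. Models with inertia are not covered by our proofs.

## References

[1] M. Groß, M. E. Pfetsch, M. Skutella, On the complexity of instationary gas flows, Oper. Res. Lett. 46 (2018) 286–290. arXiv:1708.08748.

[2] J. Brouwer, I. Gasser, M. Herty, Gas pipeline models revisited: model hierarchies, nonisothermal models, and simulations of networks, Multiscale Model. Simul. 9 (2011) 601–623.

[3] M. Gugat, F. M. Hante, L. Jin, Closed loop control of gas flow in a pipe: stability for a transient model, at–Automatisierungstechnik 68 (2020) 1001–1010.

[4] A. Fazeny, M. Burger, J.-F. Pietschmann, Optimal transport on gas networks, European J. Appl. Math. 37 (2026) 553–585.

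[5] S. Misra, M. Vuffray, A. Zlotnik, Monotonicity properties of physical network flows and application to robust optimal allocation, Proc. IEEE 108 (2020).

[6] A. Kawamura, Lipschitz continuous ordinary differential equations are polynomial-space complete, Comput. Complexity 19 (2010) 305–332. arXiv:1004.4622.

[7] O. Bournez, One polynomial field for every Euler step and the flow: polynomial dynamics for P and PSPACE, arXiv:2610.40025 (2026).

[8] M. Blanc, PSPACE-completeness of the reachability relation of robust dynamical systems, arXiv:2610.26206 (2026).

[9] F. Osana, J. Grollier, D. Querlioz, Fast simulation of nonlinear deep resistive networks for energy-based computation, arXiv:2609.07356 (2026).

[10] M. Collins, L. Cooper, R. Helgason, J. Kennington, L. LeBlanc, Solving the pipe network analysis problem using optimization techniques, Management Sci. 24 (1978) 747–760.

[11] J. J. Maugis, Étude de réseaux de transport et de distribution de fluide, RAIRO Rech. Opér. 11 (1977) 243–248.

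[12] O. Grange, F. Mignot, Sur la résolution d'une équation et d'une inéquation paraboliques non linéaires, J. Funct. Anal. 11 (1972) 77–92.

[13] H. Brézis, Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert, North-Holland, 1973.

[14] L. J. Stockmeyer, A. R. Meyer, Word problems requiring exponential time, in: Proc. 5th ACM Symposium on Theory of Computing, 1973, pp. 1–9.

[15] L. Fleischer, M. Skutella, Quickest flows over time, SIAM J. Comput. 36 (2007) 1600–1630.
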